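# On the choice of gains in a single hyperplane network for the parity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Setiono solved the N-bit parity problem with $\lfloor N/2\rfloor+1$ sigmoidal hidden units that share one hyperplane and differ only in their gains. The gains are left arbitrary, and the output weights are found from a linear system. We show that the choice of gains matters. If no hidden unit receives a net input larger than $\pi$ in absolute value, the system is nonsingular and the number of hidden units cannot be reduced. This follows from a sharp result: the matrices $[\tanh(x_iy_j)]$, with distinct $x_i\in(0,X]$ and distinct $y_j\in(0,Y]$, are nonsingular for all orders if and only if $XY\le\pi/2$. With larger gains the parity system can have no solution. With suitable gains, however, $N/4+O(\log N)$ hidden units on the same hyperplane give exactly the same outputs.

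Keywords: Parity problem, sigmoid function, total positivity, Gaussian quadrature.

## 1. Introduction

A network solves the N-bit parity problem if its output is above $1/2$ on the binary patterns with an odd number of ones and below $1/2$ on the others. The number of hidden units needed depends on the transfer function. With a specially designed function two are enough [16]. We consider the standard function $\sigma(t)=1/(1+e^{-t})$, one hidden layer, and no direct connections from the inputs to the output.

For this architecture, a result of Sontag [15] gives a solution with $\lfloor N/2\rfloor+1$ hidden units. We know of no smaller published count, and it has been quoted as the minimum [8]. Nearly linear lower bounds on the number of units [14] and nearly quadratic ones on the number of connections [5] are known when the weights and the inverse of the margin are polynomially bounded.

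Setiono [11] reached Sontag's count with a network of a very special form:

- the net input of the $j$th hidden unit is $\alpha_jy(p)$, where $y$ is one affine function of the pattern $p$ and $\alpha_j$ is a number that we call the *gain*, and
- the output weights $v_j$ and the output bias $\tau$ satisfy $\sum_jv_j+2\tau=0$.

We call this a *single hyperplane network*. Its *amplitude* is the largest value of $|\alpha_jy(p)|$ over all units and patterns.

Does it matter which gains are used? Lemma 2 of [11] allows any nonzero gains with distinct absolute values. The appendix of [11] argues that the resulting linear system is nonsingular, assuming an amplitude below $\pi$ so that a power series converges. That argument multiplies the gains by a parameter $h$ and keeps a null vector fixed while $h$ varies, although the vector may depend on $h$. It therefore does not establish nonsingularity for any particular gains, even below $\pi$. The existence theorem of [11] is not affected.

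In this paper we prove that the claim in that appendix is true. We also show that $\pi$ is the exact boundary for nonsingularity on general points. Without a bound on the amplitude, Lemma 2 of [11] is false for all large $N$. Larger gains can nevertheless be useful: if only $O(\log N)$ hidden units are allowed to exceed the bound, the number of hidden units can be halved asymptotically.

The first result belongs to the theory of total positivity [3]. That some matrix $[\tanh(x_iy_j)]$ is singular could be anticipated from Schoenberg's theorem on Pólya frequency functions [10], because the Mellin transform $\Gamma(s)(1-2^{1-s})\zeta(s)$ of $\sigma(-t)$ has zeros. That theorem is applied to another kernel in [13]. It concerns unrestricted points, however, and does not locate a boundary.

The halving is modelled on Gaussian quadrature, in which the nodes are unknowns as well as the weights. The usual way of using hidden weights as unknowns in exact interpolation doubles the number of units [7], which here would cancel the saving.

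## 2. Main results

The following notation is used throughout.

- $H$ is the number of hidden units and $S(t)=\sigma(t)-\frac12=\frac12\tanh(t/2)$.
- The index $k$ runs over the odd positive integers, and $\mathrm i$ is the imaginary unit.
- $K_q(z)=\sum_k k^{-2q}(k^2+z)^{-1}$ for $q=0,1,2,\dots$, and $K=K_0$.
- $\|\cdot\|_2$ and $\|\cdot\|_4$ are norms with respect to normalized arc length on the unit circle. $\mathcal H^2$ and $\mathcal H^4$ are the corresponding Hardy spaces.

The partial fraction expansion of tanh gives
$$S(t)=\frac{2t}{\pi^2}K\!\left(\frac{t^2}{\pi^2}\right),\qquad K(z)=\frac{\pi}{4\sqrt z}\tanh\frac{\pi\sqrt z}{2}.\tag{1}$$

The output unit of a single hyperplane network receives $f(y)=\sum_jv_jS(\alpha_jy)$, an odd function of $y$. We may assume that the gains are positive and distinct. Prescribing $f$ at points $0<y_1<\dots<y_n$ gives the system
$$\sum_{j=1}^H S(\alpha_jy_i)\,v_j=b_i,\qquad i=1,\dots,n,\tag{2}$$
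whose amplitude is $y_n\max_j\alpha_j$.

In [11], $y(p)$ is $\frac12$ plus an alternating sum of the bits. The output unit then receives $\beta>0$ on all odd patterns and $-\beta$ on all even patterns exactly when (2) holds with
$$n=\lfloor N/2\rfloor+1,\qquad y_i=i-\tfrac12,\qquad b_i=(-1)^i\beta.\tag{3}$$

The smallest cases give no sign of difficulty. For the XOR problem and the 3-bit problem we have $H=n=2$. With $t=\tanh(\alpha/4)$,
$$\frac{S(3\alpha/2)}{S(\alpha/2)}=\frac{3+t^2}{1+3t^2}.$$
This ratio is strictly decreasing in $\alpha$, so any two gains will do.

For general $n$ we use Pólya's criterion [9]. It says that if the Wronskians of $f_1,\dots,f_m$ have no zero on an interval for $m=1,\dots,n$, then every nontrivial combination of $f_1,\dots,f_n$ has at most $n-1$ zeros there. The Wronskians that we need are
$$W_{n,q}(z)=\det\left[\frac{\partial_x^i\partial_\xi^jK_q(x\xi)}{i!\,j!}\right]_{i,j=0}^{n-1},\qquad z=x\xi>0 .$$
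This determinant depends only on $z$, since the change $(x,\xi)\to(cx,\xi/c)$ multiplies row $i$ by $c^{-i}$ and column $j$ by $c^j$.

To evaluate it, put
$$\rho_k=\frac{k^2z+1}{k^2+z},\qquad \theta_k=\frac{(k^2-1)\sqrt z}{\sqrt{(k^2+z)(k^2z+1)}}.$$
For $0\le\theta<1$, define $\varphi_\theta$ and the numbers $U_{ij}(\theta)$ by
$$\varphi_\theta(w)=\frac{w+\theta}{1+\theta w},\qquad \sum_{j\ge0}U_{ij}(\theta)w^j=\frac{\sqrt{1-\theta^2}}{1+\theta w}\,\varphi_\theta(w)^i.\tag{4}$$
The last function has $\mathcal H^2$ norm one, so $|U_{ij}|\le1$.

**Lemma 1** *We have $W_{n,q}(z)=(-1)^{n(n-1)/2}(1+z)^{-n^2}\det(I+A)$, where $A=A_{n,q}(z)$ has the entries*
$$A_{ij}=\sum_{k\ge3}k^{-2q-1}\rho_k^{(i+j+1)/2}\,U_{ij}(\theta_k),\qquad 0\le i,j<n.\tag{5}$$

**Proof** Let $s=\sqrt z$, $x=(s+u)/(1-su)$ and $\xi=(s-w)/(1+sw)$. Then
$$\frac{(1+z)K_q(x\xi)}{(1-su)(1+sw)}=\sum_k\frac{(1+z)k^{-2q}}{(k^2+z)-(k^2-1)s(u-w)-(k^2z+1)uw}.\tag{6}$$
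From (4) and the definition of $\theta_k$,
$$\sum_{i,j}U_{ij}(\theta)u^iw^j=\frac{\sqrt{1-\theta^2}}{1-\theta(u-w)-uw},\qquad 1-\theta_k^2=\frac{k^2(1+z)^2}{(k^2+z)(k^2z+1)}.$$
Replacing $(u,w)$ by $\sqrt{\rho_k}\,(u,w)$ shows that the coefficient of $u^iw^j$ in the $k$th term of (6) is $k^{-2q-1}\rho_k^{(i+j+1)/2}U_{ij}(\theta_k)$. The term $k=1$ is $1/(1-uw)$. Hence the coefficient matrix of (6) for $i,j<n$ is $I+A$.

The substitutions and the division by $(1-su)(1+sw)$ act on Taylor coefficients by triangular matrices. Since $x'(0)=1+z=-\xi'(0)$, their determinants have the product $(-1)^{n(n-1)/2}(1+z)^{n(n-1)}$. The factor $1+z$ in (6) contributes $(1+z)^n$. $\square$

The next lemma is the $L^4$ case of the sharp bound for the Riesz projection [1]. We include a short proof.

**Lemma 2** *If $h$ is a polynomial of degree less than $n$ and $G\in\mathcal H^4$, then $\|h\|_4\le\sqrt2\,\|w^nG-h\|_4$.*

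**Proof** Assume $\|h\|_4=1$. On the circle, $P=w^n\bar h$ agrees with a polynomial that vanishes at $0$, and
$$|w^nG-h|^2=|G|^2+|P|^2-2\,\mathrm{Re}(GP).$$
Let $c=\|GP\|_2$. The mean of $(GP)^2$ is zero, so $\|\mathrm{Re}(GP)\|_2=c/\sqrt2$. Taking the inner product with the unit vector $|P|^2$ gives $\||G|^2+|P|^2\|_2\ge c^2+1$. Therefore $\|w^nG-h\|_4^2\ge c^2+1-\sqrt2\,c\ge\frac12$. $\square$

**Lemma 3 Amplitude at most $\pi$** *If $0<z\le1$, then $\det(I+A_{n,q}(z))>0$ for all $n$ and $q$. Consequently, every system (2) with $H=n$ and amplitude at most $\pi$ is nonsingular.*

**Proof** For $h\in\mathcal H^4$ let
$$D_kh(w)=h(\sqrt{\rho_k}\,w),\qquad C_kh(w)=\frac{\sqrt{1-\theta_k^2}}{1+\theta_kw}\,h(\varphi_{\theta_k}(w)).$$
Since $z\le1$, we have $\rho_k\le1$, and $D_k$ is a contraction.

The inequality $(k^2+z)(k^2z+1)\ge(k^2+1)^2z$ gives $\theta_k\le(k^2-1)/(k^2+1)$. Thus $|\varphi_{\theta_k}'|\le(1+\theta_k)/(1-\theta_k)\le k^2$ on the circle. As $|C_kh|^4=|\varphi_{\theta_k}'|^2|h\circ\varphi_{\theta_k}|^4$, a change of variable gives $\|C_kh\|_4\le k^{1/2}\|h\|_4$.

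Suppose that $0\le t\le1$ and that a nonzero row vector $(h_0,\dots,h_{n-1})$ annihilates $I+tA$. Put
$$h(w)=\sum_ih_iw^i,\qquad g=t\sum_{k\ge3}k^{-2q-1}\sqrt{\rho_k}\,D_kC_kD_kh .$$
By the strict convexity of $x^{-3/2}$,
$$\frac{\|g\|_4}{\|h\|_4}\le\sum_{k\ge3}k^{-3/2}<\frac12\int_2^\infty x^{-3/2}\,dx=\frac1{\sqrt2}.$$
By (4) and (5), the first $n$ Taylor coefficients of $h+g$ vanish. So $g=w^nG-h$ with $G\in\mathcal H^4$, contrary to Lemma 2. Hence $\det(I+tA)$ has no zero on $[0,1]$, and it is positive there.

By Lemma 1, $W_{n,0}$ has no zero on $(0,1]$ for any $n$. We now apply Pólya's criterion twice, as in [3, Chapter 2]. Fix $X>0$ and $\xi\in(0,1/X]$. The criterion for the functions $x\mapsto\partial_\xi^jK(x\xi)$ shows that
$$\det[\partial_\xi^{j-1}K(x_i\xi)]_{i,j=1}^m\ne0$$
for every $m$ and all distinct $x_i\in(0,X]$. These determinants are the Wronskians of the functions $\xi\mapsto K(x_i\xi)$. A second application gives $\det[K(x_i\xi_j)]\ne0$ for all distinct $\xi_j\in(0,1/X]$. By (1), the assertion follows on taking $x_i=\alpha_i^2/\pi^2$ and $\xi_j=y_j^2$. $\square$

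To produce systems that have no solution, we use the following observation.

**Lemma 4** *Suppose that $\Phi(\alpha)=\sum_{i=1}^nc_iS(\alpha y_i)$ changes sign at least $n$ times in $(0,a)$. Then for every $b\ne0$ there are $n$ distinct gains in $(0,a)$ for which (2) has no solution.*

**Proof** A small change of $c$ preserves the sign changes and makes $c\cdot b\ne0$. Take $n$ zeros of the new $\Phi$ as the gains. Multiplying (2) by $c_i$ and summing over $i$ would give $0=c\cdot b$. $\square$

**Lemma 5 Amplitude above $\pi$** *Let $B>\pi$. There are $n$ and equally spaced points $0<y_1<\dots<y_n$ such that, for every $b\ne0$, the system (2) has no solution for some $n$ distinct gains of amplitude less than $B$.*

**Proof** Let $T=B/\pi$. We first show that some matrix $[K(x_i\xi_j)]$ with strictly increasing nodes $x_i$ and $\xi_j$ in $(0,T)$ is singular.

Suppose not. Call $K_q$ *regular* if, for each order, the determinants $\det[K_q(x_i\xi_j)]$ with increasing nodes in $[0,T)$ do not take both signs. By connectedness and continuity, $K_0$ is regular. Now put $x_1=\xi_1=0$ and subtract the first row from the others. The identity
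$$K_q(x\xi)-K_q(0)=-x\xi\,K_{q+1}(x\xi)$$
shows that $K_{q+1}$ is regular whenever $K_q$ is.

Dividing by Vandermonde determinants and letting the nodes coalesce, we see that no $W_{n,q}$ takes both signs on $(0,T^2)$. By Lemmas 1 and 3, $\det(I+A_{n,q}(z))\ge0$ for all $n$, $q$ and $z<T^2$. We prove in the Appendix that this is false.

Hence some matrix $[S(\alpha_jy_i)]$ with $\alpha_j<\pi\sqrt T$ and $y_i<\sqrt T$ is singular. By Pólya's criterion, a Wronskian of some order $n$ of the functions $y\mapsto S(\alpha_jy)$ vanishes at a point $y_0\in(0,\sqrt T)$. So a nontrivial combination $\Phi(\alpha)$ of the functions $\alpha^iS^{(i)}(\alpha y_0)$, $0\le i<n$, has $n$ distinct zeros in $(0,\pi\sqrt T)$. It is not identically zero, because these functions have poles of different orders at $\alpha=\pi\mathrm i/y_0$.

Add to $\Phi$ a small multiple of the positive function $S(\alpha y_0)$. Choose its sign so that at least half of the zeros of even order split in two. The result changes sign at least $n$ times. This remains true when the derivatives with respect to $y$ are replaced by difference quotients on the points $y_0,y_0+\varepsilon,\dots,y_0+(n-1)\varepsilon$, for small $\varepsilon>0$. Now apply Lemma 4. $\square$

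The points in Lemma 5 are not those of (3). The parity system itself also fails at a bounded amplitude.

**Lemma 6 Failure of the parity system** *There is an absolute constant $B_0$ such that, for all large $N$, the system (2)–(3) has no solution for some $n$ distinct gains of amplitude at most $B_0$.*

**Proof** Let $t_i=y_i/y_n$ and $s=\alpha y_n/\pi$. By (1),
$$\sum_ic_iS(\alpha y_i)=\frac2\pi\sum_k\frac1kR(s/k),\qquad\text{where}\quad R(s)=\sum_i\frac{c_it_is}{1+t_i^2s^2}.\tag{7}$$
By partial fractions, $R$ can be any odd polynomial of degree less than $2n$ divided by $\prod_i(1+t_i^2s^2)$. In particular, for odd $M<n$ we may take $R=\chi\cos\vartheta$, where
$$\chi(s)=\prod_{i>n-M}\frac{2s}{1+t_i^2s^2},\qquad \vartheta(s)=2\sum_{i\le n-M}\arctan(t_is).$$

Fix $L$ such that the sum of $1/l$ over the odd $l\le L$ exceeds $9\pi$. For these $l$ let $I_l=[l,l+\frac12]$. Put $\psi(s)=2s/(1+s^2)=1/\cosh(\log s)$.

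On $I_l$ we have $l^2\le s^2<l(l+2)$. So the ratios $\psi(s/k)/\psi(s/l)$ with $k\ne l$ are less than one, and they are $O(1/k)$. We can therefore fix an odd $M$ such that, on each $I_l$,
$$\sum_{k\ne l}\frac1k\psi(s/k)^M\le\frac1{3l}\psi(s/l)^M .$$
As $n\to\infty$, $\chi/\psi^M\to1$ uniformly on $(0,\infty)$. Thus, for large $n$, the sum (7) has the sign of $\cos\vartheta(s/l)$ at every point of $I_l$ where this cosine is $\pm1$.

For $1\le s\le\frac32$ and large $n$,
$$\vartheta'(s)\ge\frac8{13}\sum_{i\le n-M}t_i\ge\frac n4 .$$
So $\vartheta(s/l)$ increases by at least $n/(8l)$ on $I_l$, and (7) changes sign at least $n/(8\pi l)-2$ times there. The total is at least $9n/8-2L$, which exceeds $n$ for large $n$. Lemma 4 gives the result with $B_0=\pi(L+1)$. $\square$

We now treat the gains as unknowns. Let $y_i=i-\frac12$ and $z_i=y_i^2/(4n^4)$, so that
$$\frac1{16n^4}\le z_i\le\frac1{4n^2},\qquad z_{i+1}-z_i\ge\frac1{2n^4}.$$
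Let $V$ be the span of the $n$ functions $x\mapsto K(xz_i)$. On $[0,1]$ its elements behave like polynomials.

**Lemma 7** *The matrix $[K(x_jz_i)]$ is nonsingular for any $n$ distinct points $x_j\in[0,1]$. For any $x_1,\dots,x_{n-1}\in[0,1]$, not necessarily distinct, there is a function*
$$\Psi(x)=\sum_ic_iK(xz_i)=D(x)\prod_{j=1}^{n-1}(x-x_j)$$
*with $\frac23\le D\le\frac43$ on $[0,1]$. The coefficients $c_i$ depend continuously on the $x_j$, and $|c_i|\le\frac43(2n^4)^{n-1}$.*

**Proof** For $|z|<1$ we have $K(z)=\sum_{l\ge0}(-1)^l\lambda_lz^l$, where $\lambda_l=\sum_kk^{-2l-2}$ decreases to $1$. The Cauchy–Binet formula gives
$$\det[K(x_jz_i)]=(-1)^{n(n-1)/2}\lambda_0\cdots\lambda_{n-1}\,\Delta(x)\Delta(z)\,D_n,\qquad D_n=\sum_\kappa e_\kappa s_\kappa(x)s_\kappa(z).$$
Here $\Delta$ is the Vandermonde determinant, the $s_\kappa$ are the Schur polynomials, $|e_\kappa|\le1$ and $e_\emptyset=1$. Schur polynomials have nonnegative coefficients, and $\sum_\kappa s_\kappa(x)s_\kappa(z)=\prod_{i,j}(1-x_jz_i)^{-1}$ [6, Chapter I]. Hence
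$$|D_n-1|\le\Bigl(1-\frac1{4n^2}\Bigr)^{-n^2}-1\le\frac13 .$$
The same bound holds for the factors $D_{n-1}$ of the minors of order $n-1$.

Put $x_n=x$ and expand the determinant along the corresponding column. This gives the required identity with $D=D_n$ and
$$c_i=\pm\frac{D_{n-1}}{\lambda_{n-1}\prod_{l\ne i}(z_i-z_l)},$$
where $D_{n-1}$ belongs to the minor without $x_n$ and $z_i$. The identity extends by continuity to repeated points. $\square$

**Lemma 8 Solution with half as many gains** *Let $y_i=i-\frac12$. For every $b\in\mathbb R^n$ there are $H\le n/2+10\log_2n+O(1)$ gains for which (2) has a solution. All but $O(\log n)$ of them satisfy $\alpha_jy_n<\pi$.*

**Proof** By Lemma 3 we may assume that $n$ is large. The gain $\alpha=\pi\sqrt x/(2n^2)$ gives $S(\alpha y_i)=2\pi^{-2}\alpha y_iK(xz_i)$. It therefore suffices to write an arbitrary vector $b$ as a combination of few vectors $(K(xz_i))_{i=1}^n$ with $x>0$. Nodes $x\le1$ give $\alpha y_n<\pi$.

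We first show that a few large gains can imitate an infinite sum of small ones. Let $J(z)=\frac{\pi}{4\sqrt z}\coth\frac{\pi\sqrt z}2$. The identity $\tanh t=2\coth2t-\coth t$ reads $K(z)=4J(4z)-J(z)$, and it telescopes to
$$\sum_{l\ge1}4^{-l}x\,K(4^{-l}xz)=xJ(xz)-\frac1{2z}.$$
Let $L=\lceil5\log_2n\rceil$, $X=4^L$ and $t_l=2^{-l}$. Subtracting the case $x=2X$ from the case $x=X$ gives
$$\sum_{l\ge1}(-1)^lt_lK(t_lz)=XJ(Xz)-2XJ(2Xz)-\sum_{l=0}^{2L-1}(-2)^lK(2^lz).\tag{8}$$
Let $E(z)$ be the right side of (8) with $J$ replaced by $K$. It uses $2L+2$ gains. With $u=\pi\sqrt{xz}$,
$$0<xJ(xz)-xK(xz)=\frac{u}{2z\sinh u}\le\frac{e^{-u/2}}z .$$
So at each $z_i$ the function $E$ differs from (8) by at most $16n^4e^{-n^3/4}$.

By scaling we may assume that $|b_i|\le e^{-n^3/4}$. Define a linear functional on $V$ by
$$\Lambda\Bigl(\sum_ic_iK(xz_i)\Bigr)=\sum_ic_i\bigl(E(z_i)+b_i\bigr).$$
For large $n$, every function $\Psi$ of Lemma 7 satisfies
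$$\Bigl|\Lambda(\Psi)-\sum_{l\ge1}(-1)^lt_l\Psi(t_l)\Bigr|\le e^{-n^3/5}.\tag{9}$$

Next we construct a quadrature rule for $\Lambda$ with about $n/2$ nodes. The weights in (9) alternate in sign, so the classical theory for positive weights does not apply. Write $n=2m+r$ with $r\in\{r_0,r_0+1\}$. The absolute constants $r_0$ and $\eta\le\frac14$ will be chosen below. Put
$$F(x)=\prod_{h=m+1}^{m+r}(x-t_h),$$
and for $l=1,\dots,m$ put
$$G_l=t_lF(t_l)\prod_{h=1}^m\max(t_l,t_h)^2,\qquad \eta_l=\eta\,\frac{G_m}{G_l}.$$
Then $G_l\ge2G_{l+1}$, so $\eta_l\le2^{l-m}\eta$. Also $F(t_m)\ge t_m^r/4$ and $G_m\ge2^{-n^2}$.

Let $(x_1,\dots,x_m)$ range over the box $|x_h-t_h|\le\eta_ht_h$. For $j=1,\dots,m$, Lemma 7 gives a function in $V$ of the form
$$\Psi_j(x)=D^{(j)}(x)\,\frac{F(x)\prod_{h=1}^m(x-x_h)^2}{x-x_j},\qquad \tfrac23\le D^{(j)}\le\tfrac43 .$$
For $h\le m$ and any $l\ne h$,
$$(1-2^{-|l-h|})(1-2\eta_h)\le\frac{|t_l-x_h|}{\max(t_l,t_h)}\le1+\eta_h .$$
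Hence the product of these ratios over $h\ne l$ lies between two positive absolute constants. Moreover $|t_l-x_j|\ge t_j/4$ for $l\ne j$.

Consider the sum in (9) for $\Psi_j$ on either of the faces $x_j=t_j(1\pm\eta_j)$. The following estimates hold with absolute constants $c,C>0$ that do not depend on $\eta$ or $r$.

- The term $l=j$ has the sign of $(-1)^j(t_j-x_j)$. Its size is at least $cG_j\eta_j/t_j=c\eta G_m/t_j$.
- Any other term with $l\le m$ has size at most $CG_l\eta_l^2/t_j$. Together these contribute at most $2C\eta^2G_m/t_j$.
- The terms with $m<l\le m+r$ vanish.
- For $l>m+r$ we have $|F(t_l)|\le2^{-r}t_m^r\le2^{2-r}F(t_m)$. These $t_l$ sum to at most $t_m$, so their terms contribute at most $C2^{-r}G_m/t_j$.

Choose $\eta$ and then $r_0$ so that $2C\eta^2+C2^{-r_0}\le c\eta/2$. For large $n$, the error in (9) is less than $c\eta G_m/2$. Thus $\Lambda(\Psi_j)$ is positive on one of the two faces and negative on the other.

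The Poincaré–Miranda theorem [4] states that $m$ continuous functions on an $m$-dimensional box have a common zero if the $j$th has opposite signs on the $j$th pair of faces. So at some point of the box, $\Lambda(\Psi_j)=0$ for all $j$.

At this point the $m+r$ nodes $x_1,\dots,x_m,t_{m+1},\dots,t_{m+r}$ are distinct and lie in $(0,1)$. By Lemma 7, the functions in $V$ that vanish at all of them form a space of dimension $m$. The $\Psi_j$ are a basis of this space, because $\Psi_j'(x_h)\ne0$ exactly when $h=j$. Hence $\Lambda$ is a linear combination of the evaluations at these nodes.

Applying this to each function $K(xz_i)$ expresses the vector $(E(z_i)+b_i)_i$ by $m+r$ gains. Subtracting $E$ expresses $b$ by
$$m+r+2L+2=n/2+10\log_2n+O(1)$$
gains. $\square$

The leading term in Lemma 8 is optimal. The left side of (2) is a smooth function of $2H$ parameters, so for $H<n/2$ it reaches only a set of vectors $b$ of measure zero.

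The preceding lemmas give our main result.

**Theorem 1** *Let $n=\lfloor N/2\rfloor+1$.*

1. *Any $n$ distinct positive gains of amplitude at most $\pi$ give a unique solution of the parity system (2)–(3). No single hyperplane network with amplitude at most $\pi$ and fewer than $n$ hidden units solves the N-bit parity problem, whatever its hyperplane and output weights.*
2. *The number $\pi$ is the largest $B$ such that all square systems (2) of amplitude at most $B$, of every order, are nonsingular. This holds even if the points must be equally spaced. For all large $N$, the parity system itself has no solution for some $n$ distinct gains whose amplitude is bounded by an absolute constant.*
3. *With no bound on the amplitude, a single hyperplane network with at most $N/4+10\log_2N+O(1)$ hidden units solves the N-bit parity problem. For any $\beta>0$, its error can be made exactly $1/(1+e^\beta)$ on every pattern.*

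**Proof** Everything follows from Lemmas 3, 5, 6 and 8 except the lower bound in part 1. Suppose that a network with $H$ hidden units and amplitude at most $\pi$ solves the problem, and let $Y=\max_p|y(p)|$. By Lemma 3, the nonzero odd function $f$ has at most $H-1$ zeros in $(0,Y]$, and so at most $2H-1$ zeros in $[-Y,Y]$.

Start from a pattern that minimizes $y$ and flip the $N$ bits one at a time. The value of $y$ never decreases and the parity alternates, so $f$ has at least $N$ zeros in $[-Y,Y]$. Hence $2H-1\ge N$, that is, $H\ge n$. $\square$

## 3. Conclusion

Up to amplitude $\pi$, any distinct gains may be used in Setiono's network, and its size is the least possible for a single hyperplane network. At larger amplitudes, a poor choice of gains leaves the linear system without a solution, while a good choice saves half of the hidden units asymptotically. The saving is a statement about exact representation, and we have not bounded the output weights that it needs.

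Two questions remain open. For the particular points (3), we have shown only that the largest amplitude that is safe for all $N$ lies between $\pi$ and $B_0$. Also, the count $N/4+O(\log N)$ is asymptotically optimal for general right-hand sides, but we have not proved that it is optimal for parity alone.

## Appendix

We prove that for every $T>1$ there are $z\in(1,T^2)$, $n$ and $q$ with $\det(I+A_{n,q}(z))<0$. We let $n$ and $q$ grow together so that $A$ tends to a matrix of rank two.

Write $\rho=\rho_3$ and $\theta=\theta_3=\cos\phi$, with $0<\phi<\pi/2$. Both $\log\rho$ and $\phi$ are nonconstant analytic functions of $z>0$. Under $z\to1/z$ the first changes sign and the second is unchanged. So no nontrivial rational relation among
$$1,\qquad\log_9\rho,\qquad\phi/\pi$$
holds identically, and these numbers are rationally independent for all but countably many $z$. Fix such a $z\in(1,T^2)$ with $\rho\ge z^{3/4}$. This is possible because $\rho=1$ and $d\rho/dz=4/5$ at $z=1$.

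For $w=e^{\mathrm it}$ we have $\varphi_\theta(w)=we^{\mathrm i\Theta(t)}$, where
$$\Theta(t)=-2\arg(1+\theta w),\qquad\Theta'(t)=-\frac{2\theta(\theta+\cos t)}{|1+\theta w|^2}.$$
By (4), for $1\le a,b\le n$,
$$U_{n-a,n-b}(\theta)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm in\Theta(t)}\,\frac{\sqrt{1-\theta^2}}{1+\theta w}\,\varphi_\theta(w)^{-a}w^b\,dt .$$
The phase has two critical points, both nondegenerate. At one of them, $w=-e^{-\mathrm i\phi}$, $\varphi_\theta(w)=e^{\mathrm i\phi}$ and $e^{\mathrm i\Theta}=-e^{2\mathrm i\phi}$. The other is its complex conjugate.

In the stationary phase formula, the error after the leading term is at most a constant times $n^{-1}$ times the $C^2$ norm of the factor multiplying $e^{\mathrm in\Theta}$ [2, Theorems 7.7.1 and 7.7.5]. Hence, uniformly in $a$ and $b$,
$$U_{n-a,n-b}(\theta)=\frac2{\sqrt n}\,\mathrm{Re}\Bigl[\gamma\,(-e^{2\mathrm i\phi})^n(-1)^be^{-\mathrm i(a+b)\phi}\Bigr]+O\!\left(\frac{(a+b)^2}n\right),$$
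where $\gamma\ne0$ depends only on $z$. Put
$$\mu=\rho^{-1/2}e^{-\mathrm i\phi},\qquad \zeta_{n,q}=\gamma\,3^{-2q-1}\rho^{n+1/2}n^{-1/2}(-e^{2\mathrm i\phi})^n .$$
Then $|\mu|<1$, and the term $k=3$ of $A_{n-a,n-b}$ equals
$$2\,\mathrm{Re}\bigl[\zeta_{n,q}\,\mu^a(-\mu)^b\bigr]+O\bigl(|\zeta_{n,q}|\,n^{-1/2}(a+b)^2|\mu|^{a+b}\bigr).\tag{10}$$

Every complex number $\zeta\ne0$ is a limit of numbers $\zeta_{n,q}$ with $n,q\to\infty$. Indeed, by Kronecker's theorem the multiples of $(\log_9\rho,\ \phi/\pi+\frac12)$ are dense modulo $1$. So for each $\varepsilon>0$ there is a length $\ell$ such that any $\ell$ consecutive multiples are $\varepsilon$-dense. Over such a block of large $n$, the term $\frac12\log_9n$ varies by $o(1)$. We can therefore match $\arg\zeta$ and the fractional part of $\log_9|\zeta|$ as closely as we wish, and choose $q$ to match the integer part.

Along such a sequence $9^q=\rho^{n+o(n)}$. Since $\log25/\log9>1.4$ and $\rho\ge z^{3/4}$, we eventually have $25^q\ge z^{1.05n}$. As $\rho_k\le z$ and $|U_{ij}|\le1$, the terms $k\ge5$ of (5), summed in absolute value over all entries, contribute $O(n^2z^n25^{-q})$. This tends to zero.

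Index $A$ by $(a,b)$ and extend it by zeros. By (10), it converges, in the sum of the absolute values of the entries, to the matrix
$$Z_{ab}=\zeta\mu^a(-\mu)^b+\bar\zeta\bar\mu^a(-\bar\mu)^b,\qquad a,b\ge1 .$$
This norm dominates the trace norm, in which $\det(I+\cdot)$ is continuous [12, Chapter 3]. Since $Z$ is a sum of two matrices of rank one,
$$\det(I+A)\to\det(I+Z)=|1+\zeta\kappa_1|^2-|\zeta|^2\kappa_2^2,$$
where
$$\kappa_1=\sum_{a\ge1}(-\mu^2)^a=-\frac{\mu^2}{1+\mu^2},\qquad\kappa_2=\sum_{a\ge1}(-|\mu|^2)^a=-\frac{|\mu|^2}{1+|\mu|^2}.$$
For $\zeta=-1/\kappa_1$ the limit is negative. $\square$

## References

[1] B. Hollenbeck and I.E. Verbitsky, Best constants for the Riesz projection, *Journal of Functional Analysis* 175 (2000) 370–392.

[2] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, Berlin, 1983).

[3] S. Karlin, *Total Positivity*, Vol. I (Stanford University Press, Stanford, 1968).

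[4] W. Kulpa, The Poincaré–Miranda theorem, *American Mathematical Monthly* 104 (1997) 545–550.

[5] J. Li, D. Reichman, R. Williams and T. Wu, New gate, weight and wire complexity bounds for sigmoid neural networks, arXiv:2611.21910 (2026).

[6] I.G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd Edition (Oxford University Press, Oxford, 1995).

[7] L. Madden and C. Thrampoulidis, Memory capacity of two layer neural networks with smooth activations, arXiv:2308.02001 (2023).

[8] M. Pastor, J. Song, D.-T. Hoang and J. Jo, Minimal perceptrons for memorizing complex patterns, arXiv:1512.03850 (2015).

[9] G. Pólya, On the mean-value theorem corresponding to a given linear homogeneous differential equation, *Transactions of the American Mathematical Society* 24 (1922) 312–324.

[10] I.J. Schoenberg, On Pólya frequency functions I, *Journal d'Analyse Mathématique* 1 (1951) 331–374.

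[11] R. Setiono, On the solution of the parity problem by a single hidden layer feedforward neural network, *Neurocomputing* 16 (1997) 225–235.

[12] B. Simon, *Trace Ideals and Their Applications*, 2nd Edition (American Mathematical Society, Providence, 2005).

[13] T. Simon, Total positivity of a Cauchy kernel, arXiv:1305.1173 (2013).

[14] K.-Y. Siu, V.P. Roychowdhury and T. Kailath, Rational approximation techniques for analysis of neural networks, *IEEE Transactions on Information Theory* 40 (1994) 455–466.

[15] E.D. Sontag, Feedforward nets for interpolation and classification, *Journal of Computer and System Sciences* 45 (1992) 20–48.

[16] D.G. Stork and J.D. Allen, How to solve the N-bit parity problem with two hidden units, *Neural Networks* 5 (1992) 923–926.
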